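# Optimal Minimax Rates of Nearest Neighbor Tests against Non-smooth Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much uniform power a specification test can have when it sees the instruments only through each observation's ordered list of $K$ nearest neighbors. The instruments have dimension $l\ge2$ and a density bounded above and below on the unit cube. The alternatives have Hölder smoothness $s<l/4$. We show that such a test can attain the unrestricted minimax rate $n^{-2s/(4s+l)}$ if and only if $K$ is at least of order
$$n^{\frac{l-4s}{(2l-1)(l+4s)}}.$$
For fixed $K\ge2$, the optimal rate among tests built from graph neighborhoods of bounded depth is
$$n^{-\frac{s(3l+2)}{2l(2s+l+1)}}.$$
It is attained by an asymptotically normal statistic that uses two neighbors and no tuning parameter. If both $s>1$ and $l>20$, this last result measures misspecification away from the boundary of the cube. The lower bounds are proved for a simple null hypothesis. The upper bounds cover instrumental variable models with a $\sqrt n$-consistent estimator and unknown heteroskedasticity.

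**Keywords:** minimax rate; specification test; nearest neighbor graph; ordinal information; Voronoi partition

**JEL Classification:** C12; C14

## 1 Introduction

This paper studies the limits of nearest neighbor specification tests by the minimax approach. Hitomi, Iwasawa, and Nishiyama (2020) multiply each residual by the residual of its nearest neighbor. The resulting test $T_n$ needs neither a bandwidth nor a model for the error variance, and it detects alternatives of size $n^{-1/4}$. Their alternatives vary by $o(n^{-1/4})$ over the nearest neighbor distance $n^{-1/l}$, which is the scaling of smoothness $l/4$. We ask how far nearest neighbor methods can be taken below that smoothness.

The range $s<l/4$ is not exotic. With five or more instruments it includes the Lipschitz class, which is the natural class for demand and Engel curves with kinks. The hardest alternatives in this range oscillate on a scale much shorter than $n^{-1/l}$, so the evidence against the null comes from a few unusually close pairs. A neighbor list does not record distances, and closeness must be inferred from rankings.

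We obtain two sharp results. The first gives the number of ranked neighbors that is necessary and sufficient for the unrestricted minimax rate. This number is a power of $n$, and the power increases as the alternatives become rougher. The lower bound covers every test based on the residuals and the neighbor lists. The second result gives the optimal rate of local tests with a fixed number of neighbors. The optimal test pairs observations that *share* a nearest neighbor. We also check that $T_n$ does not attain this rate when $l\ge3$.

For example, let $l=3$ and $s=1/4$. The test $T_n$ misses some alternatives of size $n^{-1/12}$. The optimal local rate is $n^{-11/108}$. The unrestricted rate is $n^{-1/8}$, and reaching it takes order $n^{1/10}$ neighbors.

The minimax approach is developed in Ingster (1993). Guerre and Lavergne (2002) obtain the rate $n^{-2s/(4s+l)}$ for regression models with $s>l/4$. Li, Li, and Liu (2016) attain it in that range by averaging over a growing number of neighbors. When locations are observed, the same rate is known to extend to all $s>0$. See Arias-Castro, Pelletier, and Saligrama (2018) for densities, Lee, Huang, Hassani, and Dobriban (2023) for calibration, and Aronow and Lopatto (2026) for binary regression with an unknown rough design density. For $s<l/4$ these procedures work at a resolution finer than $n^{-1/l}$, which they obtain from the coordinates.

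Another literature computes the local power of graph and rank statistics against smooth parametric alternatives (Bhattacharya, 2019; Shi, Drton, & Han, 2022; Lin & Han, 2023). Work on ordinal embedding asks when distance comparisons determine locations (Arias-Castro, 2017). We are not aware of earlier minimax rates for tests restricted to neighbor lists when $l\ge2$ and $s<l/4$.

Several ideas in our tests come from elsewhere. Shared neighbors are used for clustering by Jarvis and Patrick (1973), and rankings of landmarks are used for proximity search by Chávez, Figueroa, and Navarro (2008). That a random partition defines a positive semidefinite kernel is exploited by Davies and Ghahramani (2014). The Fourier estimate behind Lemma 4 is of the kind used in discrepancy theory (Beck, 1987). The Gram matrix step that handles a rough density in that lemma is a local version of the coercivity argument of Aronow and Lopatto (2026).

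Section 2 defines the hypotheses and the classes of tests, and Section 3 lists the conditions on the model. Section 4 states the results, and Section 5 concludes. The propositions are proved in the Appendix and the lemmas in the Supplemental Material that follows it.

## 2 Framework

Fix $l\ge2$, $0<s<l/4$, $L>0$ and $M\ge3$. The model is
$$Y_i=g(X_i,\theta)+u_i,\qquad\theta\in\Theta,$$
where $X_i$ may be endogenous and $Z_i$ is a vector of instruments.

**Assumption 1.** *The observations $(Y_i,X_i,Z_i)$, $i\le n$, are i.i.d. with law $P$. The instruments have a density $f$ on $I=[0,1]^l$ with $1/M\le f\le M$.*

No smoothness of $f$ is required. Write $\delta_\theta(z)=E[Y-g(X,\theta)\mid Z=z]$. The null hypothesis $H_0$ states that $\delta_{\theta_0}=0$ for some $\theta_0\in\Theta$.

Let $C^s(L)$ consist of the functions on $I$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, with those of the highest order Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. For a fixed $\tau\in[0,1/4]$, the alternative is
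$$\mathcal M_\tau(\rho)=\Big\{P:\ \delta_\theta\in C^s(L)\text{ for all }\theta,\quad\inf_{\theta}E\big[\delta_\theta(Z)^2\,\mathbb 1\{Z\in[\tau,1-\tau]^l\}\big]\ge\rho^2\Big\}.$$
The usual choice is $\tau=0$. The value of $\tau$ matters only in Proposition 5.

Let $G_K$ be the directed graph that joins each observation to its $K$ nearest neighbors, in the Euclidean distance between instruments. Each edge carries its rank $1,\dots,K$, and ties are broken by index. Let $\hat u_i=Y_i-g(X_i,\hat\theta)$.

A ***$K$-neighbor test*** is any possibly randomized test based on $(\hat u_1,\dots,\hat u_n,G_K)$.

The *depth-$R$ neighborhood* of $i$ is the subgraph of $G_K$, rooted at $i$, induced by the vertices within $R$ steps of $i$ when directions are ignored. Attach the residuals to its vertices and erase the observation labels. The *census* is the multiset of these $n$ neighborhoods.

A ***local test*** is any possibly randomized test based on the census, for some $K$ and $R$ that do not depend on $n$. It may also use $Z_1,\dots,Z_n$, unmatched to the residuals, for instance to compute critical values.

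An example with $K=1$ is the test of Hitomi et al. (2020). With $i^*$ the nearest neighbor of $i$, it rejects for large values of
$$T_n=\frac{\sum_i\hat u_i\hat u_{i^*}}{\big\{\sum_{i<j}(\mathbb 1\{j=i^*\}+\mathbb 1\{i=j^*\})^2\hat u_i^2\hat u_j^2\big\}^{1/2}}.$$

A class of tests is *powerless against* $\mathcal M_\tau(\rho_n)$ if every sequence in the class with size at most $\alpha+o(1)$ satisfies
$$\inf_{P\in\mathcal M_\tau(\rho_n)}P(\text{reject})\le\alpha+o(1).$$
A sequence of tests *attains the rate* $\rho_n$ if its size is at most $\alpha+o(1)$ and, for every $\beta>0$, some constant $\kappa$ gives
$$\sup_{P\in\mathcal M_\tau(\kappa\rho_n)}P(\text{accept})\le\beta+o(1).$$

## 3 Assumptions

Both hypotheses are restricted to a family of laws that satisfies Assumption 1 and the following conditions.

**Assumption 2.** *$\Theta$ is a compact convex subset of a Euclidean space, and $g$ is twice continuously differentiable in $\theta$. The envelope $\bar g(x)=\sup_\theta\{\|\partial_\theta g(x,\theta)\|+\|\partial^2_\theta g(x,\theta)\|\}$ satisfies $E[\bar g(X)^2]\le M$.*

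**Assumption 3.** *Each $P$ has a pseudo-true value $\theta^*\in\Theta$, with $\delta_{\theta^*}=0$ under $H_0$, such that $\sqrt n(\hat\theta-\theta^*)=O_p(1)$ uniformly in $P$.*

**Assumption 4.** *The error $u=Y-g(X,\theta^*)$ satisfies $E(u^4\mid Z)\le M$ and $\operatorname{var}(u\mid Z)\ge1/M$.*

For the lower bounds we take the *simple null* $\Theta=\{\theta_0\}$, together with all laws that satisfy Assumptions 1 and 4. Then $\hat u_i=u_i$, so the bounds are not caused by estimation error.

## 4 Optimal Minimax Rates

### 4.1 A growing number of neighbors

Define
$$\rho_n^*=n^{-\frac{2s}{4s+l}},\qquad K_n^*=n^{\frac{l-4s}{(2l-1)(l+4s)}},\qquad\bar\rho_{n,K}=\rho_n^*\max\Big\{1,\ (K_n^*/K)^{\frac{s(2l-1)}{l(4s+l+1)}}\Big\}.$$

**Proposition 1** (*Lower Bound*). *Consider the simple null and any sequence $K=K_n$. If $\rho_n=o(\bar\rho_{n,K})$, then $K$-neighbor tests are powerless against $\mathcal M_\tau(\rho_n)$. This remains true if $Z$ is known to be uniform and the errors are known to be $N(0,1)$ under the null.*

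In particular, no $K$-neighbor test attains $\rho_n^*$ if $K/K_n^*\to0$ along a subsequence.

For the converse, suppose that $K\ge c_0K_n^*$ for a constant $c_0>0$, and put $k=\lfloor c_0K_n^*/4\rfloor$. Call the observations with index above $n/2$ *landmarks*. For distinct $i,j\le n/2$, let $A^*_{ij}=1$ if $i$ and $j$ have the same $k$ nearest landmarks in the same order, and let $A^*_{ij}=0$ otherwise. The test rejects when
$$U_n=\sum_{i<j\le n/2}A^*_{ij}\hat u_i\hat u_j>C_\alpha(\rho_n^*)^{-2}.\tag{1}$$
If some $i\le n/2$ has fewer than $k$ landmarks among its $K$ nearest neighbors, the test accepts. With this convention it is a $K$-neighbor test.

**Proposition 2.** *Under Assumptions 1–4, if $K\ge c_0K_n^*$, there is a constant $C_\alpha$, depending only on $(\alpha,c_0,l,s,M)$, for which the test (1) attains the rate $\rho_n^*$.*

The exponent has a geometric explanation. The $K$ nearest neighbors of a point lie within a distance of order $r=(K/n)^{1/l}$, and their ranking involves order $K^2$ bisecting hyperplanes. The ranking therefore changes when the point moves by about $r/K^2$. At $K=K_n^*$ this resolution equals the optimal bandwidth $n^{-2/(4s+l)}$. Against smooth alternatives, additional neighbors widen the averaging window. Here they narrow it.

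### 4.2 A fixed number of neighbors

Define
$$\tilde\rho_n=n^{-\frac{s(3l+2)}{2l(2s+l+1)}}.$$
Since $s<l/4$, we have $n^{-1/4}\ll\rho_n^*\ll\tilde\rho_n\ll n^{-s/l}$, with polynomial gaps. All four rates meet at $s=l/4$.

**Proposition 3** (*Lower Bound*). *Consider the simple null. If $\rho_n=o(\tilde\rho_n)$, then local tests are powerless against $\mathcal M_\tau(\rho_n)$, whatever the fixed values of $K$ and $R$.*

The proof uses errors with values $\pm1$. For Gaussian null errors it gives the following statement. Take any statistic of $(u_1,\dots,u_n,G_K)$ that changes by at most a constant times $n^{-1/2}$ when one error changes sign. Its values under the null and under a mixture of alternatives in $\mathcal M_\tau(\rho_n)$ can be coupled to differ by $o_p(1)$.

To attain the bound, delete $i$ and $j$ from the sample. Set $A_{ij}=1$ if $Z_i$ and $Z_j$ have the same nearest neighbor among the remaining $n-2$ points, and set $A_{ij}=0$ otherwise. The test statistic is
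$$S_n=\frac{\sum_{i<j}A_{ij}\hat u_i\hat u_j}{\big(\sum_{i<j}A_{ij}\hat u_i^2\hat u_j^2\big)^{1/2}},\tag{2}$$
with $0/0=0$. It is local with $K=2$ and $R=3$.

The reason for this pairing is an exact identity. Let $Q$ run over the Voronoi cells of $Z_3,\dots,Z_n$. Then $A_{12}=1$ exactly when $Z_1$ and $Z_2$ fall in the same cell, so
$$E\sum_{i<j}A_{ij}u_iu_j=\binom n2E\sum_Q\Big(\int_Q\delta_{\theta^*}f\Big)^2.\tag{3}$$
The right side is never negative. Because the cells have sharp boundaries, it also responds to oscillations much finer than the cells themselves.

**Proposition 4.** *Under Assumptions 1–4, $S_n\xrightarrow{d}N(0,1)$ uniformly over the null hypothesis.*

Let $z_\alpha$ be the $1-\alpha$ quantile of $N(0,1)$.

**Proposition 5.** *Let Assumptions 1–4 hold, and suppose that either $\tau>0$ or*
$$l(s-1)\le4s^2+2s+1.\tag{4}$$
*Then the test that rejects when $S_n>z_\alpha$ attains the rate $\tilde\rho_n$.*

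Condition (4) holds whenever $s\le1$ or $l\le20$. The test does not depend on $s$. By Proposition 3, no local test improves on its rate by using more than two neighbors.

The last proposition shows that the change of pairing is needed.

**Proposition 6.** *Consider the simple null with $l\ge3$. For some $c>0$ there are laws $P_n\in\mathcal M_\tau(cn^{-s/l})$ with $P_n(T_n>z_\alpha)\to0$.*

## 5 Conclusion

Below smoothness $l/4$, replacing the instruments by a bounded number of ranked neighbors costs a power of $n$ in the minimax rate. The loss disappears exactly when $K$ reaches order $K_n^*$. Among local tests, the shared neighbor statistic is rate optimal under the boundary condition of Proposition 5.

We have not determined the optimal rate of *all* $K$-neighbor tests when $K=o(K_n^*)$. For fixed $K\ge2$, Propositions 1 and 5 place it between $\bar\rho_{n,K}$ and $\tilde\rho_n$. We also do not know whether (4) can be dropped when $\tau=0$.

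## APPENDIX: Proofs

Write $b=n^{-1/l}$ and $\mathbf Z=(Z_1,\dots,Z_n)$. The ball with center $z$ and radius $r$ is $B(z,r)$, and $|Q|$ is the volume of a set $Q$. The positive constants $c$ and $C$ may change between occurrences, but they do not depend on $n$, $P$ or $\kappa$. Stochastic orders are uniform in $P$, and $n$ is large. We use three standard facts.

**(F1)** Among distinct points of $\mathbb R^l$, a given point is one of the $K$ nearest neighbors of at most $\gamma_lK$ others, where $\gamma_l$ depends only on $l$. This is Stone's lemma (Devroye, Györfi, & Lugosi, 1996, Chapter 11). For fixed $K$ and $R$, neighborhoods therefore have bounded size, and replacing one $Z_j$ affects a bounded number of them. Suppose that the $i$th term of a sum is bounded by $a$ and depends only on the neighborhood of $i$ and the positions of its vertices. By the Efron–Stein inequality, the sum has variance at most $Cna^2$.

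**(F2)** Let $r=(K/n)^{1/l}$, $z\in I$ and $0\le qr\le\sqrt l$. Among at least $n/3$ independent draws from $f$, the probability that at most $K$ fall in $B(z,qr)$ is at most $Ce^{-cq}$, with constants free of $K$. Indeed, the expected count is at least $cq^lK$, and Chernoff's bound applies once this exceeds $2K$.

**(F3)** On a subset of $I$ of diameter $h$, a function in $C^s(L)$ is within $Ch^s$ of its Taylor polynomial of degree $\lceil s\rceil-1$ at any point of the subset. All norms on polynomials of this degree are equivalent.

### A-1 Proof of Proposition 1

We use the usual prior of bumps with random signs. The bump must be radial.

Let $\psi\ne0$ be smooth, radial and supported in the open unit ball, with $|\psi|\le1$ and $\int\psi=0$. Given $h\le b$, choose order $h^{-l}$ balls $B_v=B(z_v,h)\subset[1/4,3/4]^l$ with centers at least $4h$ apart. For signs $\xi_v$, put
$$x_\xi(z)=a\sum_v\xi_v\,\psi\{(z-z_v)/h\}.$$
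Let $Z_i$ be uniform, let $X_i$ be constant, and let $u_i=\epsilon_i\zeta_i$, where $\epsilon_i\in\{-1,1\}$ and
$$P(\epsilon_i=1\mid Z_i)=\{1+x_\xi(Z_i)\}/2.$$
The magnitudes $\zeta_i$ are independent of everything else. They are distributed as $|N(0,1)|$ in this proof, and they equal one in A-3.

Then $\delta_{\theta_0}=E(\zeta_1)x_\xi$ has $L^2$ norm of order $a$ and Hölder norm at most $Cah^{-s}$. Take $a=C_0\rho_n$ with $C_0$ large. If $\rho_n=o(h^s)$, all these laws eventually satisfy Assumption 4 and belong to $\mathcal M_\tau(\rho_n)$.

Let $P_1$ be the law of the sample when the $\xi_v$ are independent fair signs. Let $P_0$ be its law when $a=0$. Put $t=h/b$.

**Lemma 1.** *There is a random variable $V\ge0$ with*
$$EV\le Cnt^l\min\{1,K^{2-1/l}t\},$$
*where $C$ does not depend on $K$, such that the following hold.*

*(i) The laws of $(u_1,\dots,u_n,G_K)$ under $P_0$ and $P_1$ are within $E\min\{1,(e^{a^4V/2}-1)^{1/2}\}$ in total variation.*

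*(ii) These laws can be coupled so that the graphs and the magnitudes agree, and the expected number of differing signs is at most $a^2EV$.*

Choose $h=\bar\rho_{n,K}^{1/s}$. This is largest at $K=1$, where it equals $n^{-(2l+1)/\{l(4s+l+1)\}}\le b$.

If $K\ge K_n^*$, then $nt^l=\bar\rho_{n,K}^{-4}$. If $K<K_n^*$, then $nt^{l+1}K^{2-1/l}=\bar\rho_{n,K}^{-4}$. In both cases
$$a^4EV\le C(\rho_n/\bar\rho_{n,K})^4\to0.$$
By Lemma 1(i), the rejection probabilities of any $K$-neighbor test under $P_0$ and $P_1$ differ by $o(1)$. Its minimum power is at most its power under the mixture $P_1$. ∎

### A-2 Proof of Proposition 2

Put $r=(k/n)^{1/l}$, $w=r/k^2$ and $m=n^2w^l$. Then $w^s\asymp\rho_n^*$ and $m\asymp(\rho_n^*)^{-4}=o(n)$. Also $r\to0$, and $k$ grows as a power of $n$.

The indices of the $4k$ nearest neighbors of $i\le n/2$ form a uniformly random subset of the other indices. By Hoeffding's inequality, they include fewer than $k$ landmarks with probability at most $e^{-k/2}$. The convention after (1) is therefore invoked with probability $o(1)$.

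Let $Q(z)$ be the set of points of $I$ that have the same ordered list of $k$ nearest landmarks as $z$. Up to their boundaries, these cells are convex and partition $I$.

**Lemma 2.** *Uniformly in $z\in I$, $E|Q(z)|\le Cw^l$. For each $\varepsilon>0$ there are $\eta>0$ and $\Lambda<\infty$ such that, for large $n$ and every $z\in I$, with probability at least $1-\varepsilon$,*
$$B(z,\eta w)\cap I\subset Q(z)\subset B(z,\Lambda w).\tag{A.1}$$

*Estimation error.* Let $U$ be the statistic in (1) computed from the $u_i$. By Lemma 2, $P(A^*_{ij}=1\mid Z_j)\le Cw^l$. Hence both $\sum_{i\ne j}A^*_{ij}|u_i|\bar g(X_j)$ and $\sum_{i\ne j}A^*_{ij}\bar g(X_j)^2$ have expectation at most $Cm$. Since $|\hat u_j-u_j|\le\|\hat\theta-\theta^*\|\bar g(X_j)$,
$$U_n-U=O_p(m/\sqrt n)=o_p(\sqrt m).$$

*Size.* Under $H_0$ the terms of $U$ are centered and uncorrelated, so $EU^2\le Cm$. Chebyshev's inequality provides $C_\alpha$.

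*Power.* Write $\delta=\delta_{\theta^*}$ and $p_Q=\int_Qf$, and put
$$W=\sum_Q\Big(\int_Q\delta f\Big)^2,\qquad\hat m=n^2\sum_Qp_Q^2.$$
Lemma 2 gives $E\hat m\le Cm$. Given the landmarks, $U$ is a U-statistic with mean $\hat\mu=\binom{\lfloor n/2\rfloor}2W$. Its conditional variance is at most
$$Cn^2\sum_Qp_Q^2+Cn^3\sum_Qp_Q\Big(\int_Q\delta f\Big)^2\le C(\hat m+\hat m^{1/2}\hat\mu),$$
because $n\max_Qp_Q\le\hat m^{1/2}$. Therefore
$$U\ge\hat\mu/2-O_p(\sqrt m).\tag{A.2}$$

Take $\eta$ and $\Lambda$ from Lemma 2 with $\varepsilon=\beta/4$. Define
$$\omega(z)=\sup\{|\delta(z')-\delta(z)|:z'\in I\cap B(z,\Lambda w)\}.$$
Tile $I$ by cubes $J$ with side between $\lambda\Lambda w$ and $2\lambda\Lambda w$, where $\lambda\ge1$. By (F3), for $z\in J$,
$$\omega(z)^2\le C\lambda^{-2}|J|^{-1}\int_J\delta^2+C(\lambda\Lambda w)^{2s},$$
with $C$ free of $\lambda$. A large fixed $\lambda$ thus gives $\int\omega^2\le\frac18\int\delta^2+Cw^{2s}$. The set $\mathcal A=\{|\delta|\ge2\omega\}$ then satisfies
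$$\int_{\mathcal A}\delta^2\ge\int\delta^2-4\int\omega^2\ge\tfrac12\int\delta^2-Cw^{2s}.$$

Now write
$$W=\int_I|Q(z)|^{-1}\Big(\int_{Q(z)}\delta f\Big)^2dz.$$
If $z\in\mathcal A$ satisfies (A.1), then $\delta$ has constant sign and modulus at least $|\delta(z)|/2$ on $Q(z)$. The integrand at $z$ is then at least $cw^l\delta(z)^2$. By Markov's inequality, with probability at least $1-\beta/2$ the points that violate (A.1) carry at most half of $\int_{\mathcal A}\delta^2$. On that event, for $P\in\mathcal M_\tau(\kappa\rho_n^*)$,
$$\hat\mu\ge cm(\rho_n^*)^2(\kappa^2-C).$$
Since $m(\rho_n^*)^2\asymp\sqrt m$ and the critical value is of order $\sqrt m$, (A.2) proves the claim for large $\kappa$. ∎

### A-3 Proof of Proposition 3

Use the construction of A-1 with $\zeta_i=1$ and $h=\tilde\rho_n^{1/s}\le b$. The definition of $\tilde\rho_n$ is equivalent to
$$n\tilde\rho_n^2t^{l+1}=\sqrt n.\tag{A.3}$$
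Since $K$ is fixed, $a^2EV=o(\sqrt n)$. With $\zeta_i\sim|N(0,1)|$ instead, this bound and Lemma 1(ii) give the statement that follows Proposition 3.

By (F1), there are finitely many signed neighborhoods. The census is therefore a count vector of fixed dimension, and changing one sign changes it by a bounded amount.

Construct the signs under $P_0$ and $P_1$ from the same $\mathbf Z$ and the same independent uniform variables, thresholded at $1/2$ and at $\{1+x_\xi(Z_i)\}/2$ respectively. Let $N_0$ and $N_1$ be the two censuses. Write $D=N_1-N_0=\sum_iD_i$, where $D_i$ is the contribution of the neighborhood rooted at $i$.

The mean of $D$ does not depend on the coupling. Lemma 1(ii) thus gives
$$\|ED\|\le Ca^2EV=o(\sqrt n).$$

Next, $P(D_i\ne0\mid\mathbf Z)\le Ca$. Given $\mathbf Z$, the vectors $D_i$ and $D_j$ are independent unless their neighborhoods share a vertex or meet the same ball $B_v$. If $n_v$ is the number of points in $B_v$, there are at most $C(n+\sum_vn_v^2)$ such pairs. The expectation of this number is $O(n)$ because $h\le b$. Hence, coordinatewise, $E\operatorname{var}(D\mid\mathbf Z)\le Cna$. Fact (F1) gives $\operatorname{var}\{E(D\mid\mathbf Z)\}\le Cna^2$. Thus $D=o_p(\sqrt n)$.

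**Lemma 3.** *If $D=o_p(\sqrt n)$ in this coupling, the total variation distance between the laws of $(\mathbf Z,N_0)$ and $(\mathbf Z,N_1)$ tends to zero.*

The proposition follows as in A-1. ∎

### A-4 Proof of Proposition 4

If $A_{ij}=1$, the lists of $i$ and $j$ in $G_2$ have a common member. By (F1), the row sums of $(A_{ij})$ are bounded.

The computation in (3), with each $u_i$ replaced by one, and the Cauchy–Schwarz inequality give
$$E\sum_{i<j}A_{ij}\ge\binom n2\Big/(n-2)\ge n/2.$$
The variance of this sum is $O(n)$ by (F1). Put $\sigma_i^2=E(u_i^2\mid Z_i)$ and $v_n=\sum_{i<j}A_{ij}\sigma_i^2\sigma_j^2$. Then $cn\le v_n\le Cn$ with probability tending to one.

We use Theorem 2.7 of Chen and Shao (2004). Suppose that $N$ centered variables have a dependency graph of maximal degree $d\ge1$, third absolute moments at most $\vartheta^3$, and a sum of variance one. The theorem states that the sum is within $75d^{10}N\vartheta^3$ of $N(0,1)$ in Kolmogorov distance.

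Given $\mathbf Z$, the terms of $U=\sum_{i<j}A_{ij}u_iu_j$ are centered and uncorrelated. They have bounded fourth moments and a dependency graph of bounded degree. Hence $U/\sqrt{v_n}\xrightarrow{d}N(0,1)$ uniformly. Chebyshev's inequality also gives
$$\sum_{i<j}A_{ij}u_i^2u_j^2=v_n+O_p(\sqrt n).$$

It remains to replace the errors by residuals. Put $d_j=u_j-\hat u_j$ and $\dot g_j=\partial_\theta g(X_j,\theta^*)$. Assumptions 2 and 3 give
$$\sum_jd_j^2=O_p(1),\qquad d_j=(\hat\theta-\theta^*)'\dot g_j+e_j,\qquad\sum_je_j^2=O_p(1/n).\tag{A.4}$$
The numerator of $S_n$ equals
$$U-\sum_{i\ne j}A_{ij}u_id_j+\sum_{i<j}A_{ij}d_id_j.\tag{A.5}$$
Given $\mathbf Z$, each term of $\sum_{i\ne j}A_{ij}u_i\dot g_j$ is centered and is independent of all but a bounded number of the others. This sum is therefore $O_p(\sqrt n)$. By (A.4) and the Cauchy–Schwarz inequality, (A.5) equals $U+O_p(1)$.

By the triangle inequality, replacing $u$ by $\hat u$ changes the denominator by at most
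$$C\Big\{\max_i|u_i|\Big(\sum_jd_j^2\Big)^{1/2}+\sum_jd_j^2\Big\}=O_p(n^{1/4}),$$
which is negligible. ∎

### A-5 Proof of Proposition 5

Let $W=\sum_Q(\int_Q\delta f)^2$, where $Q$ runs over the Voronoi cells of $n-2$ independent draws from $f$.

**Lemma 4.** *There is a constant $\Lambda_0$, depending only on $l$, with the following property. Let $I_n=[\Lambda_0b,1-\Lambda_0b]^l$. Under Assumption 1, for all $\delta\in C^s(L)$ and $0<h\le b$,*
$$nEW\ge c(h/b)^{l+1}\Big(\int_{I_n}\delta^2-Ch^{2s}\Big).$$

Let $P\in\mathcal M_\tau(\kappa\tilde\rho_n)$ and $\delta=\delta_{\theta^*}$. We first show that
$$\int_{I_n}\delta^2\ge c(\kappa^2-C)\tilde\rho_n^2.\tag{A.6}$$
This is immediate for $\tau>0$. For $\tau=0$, tile $I$ by cubes $J$ with side between $4\Lambda_0b$ and $8\Lambda_0b$. The concentric cube $J'$ of half the side lies in $I_n$, and (F3) gives
$$\int_J\delta^2\le C\int_{J'}\delta^2+Cb^{2s+l}.$$
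Only $O(b^{1-l})$ cubes are not contained in $I_n$. Hence $\int_I\delta^2\le C\int_{I_n}\delta^2+Cb^{2s+1}$. Condition (4) is equivalent to $b^{2s+1}\le\tilde\rho_n^2$, which proves (A.6).

Let $U=\sum_{i<j}A_{ij}u_iu_j$ and $h=\tilde\rho_n^{1/s}$. Combining (3), Lemma 4, (A.3) and (A.6) yields
$$EU\ge c\sqrt n(\kappa^2-C).$$
Bounded row sums give $\operatorname{var}(U\mid\mathbf Z)\le Cn$, and (F1) gives $\operatorname{var}\{E(U\mid\mathbf Z)\}\le Cn$. The relations (A.4) also hold under the alternative. By the Cauchy–Schwarz inequality, the numerator (A.5) is therefore $EU+O_p(\sqrt n)$.

The denominator is at most $C(\sum_i\hat u_i^4)^{1/2}=O_p(\sqrt n)$. Neither stochastic bound depends on $\kappa$, so a large $\kappa$ gives the required power. ∎

### A-6 Proof of Proposition 6

Let $\varpi$ be the volume of the unit ball, and let the random vector $\chi$ have density $\exp(-\varpi\|y\|^l)$. The Fourier transform of this density takes a negative value. Otherwise the density would itself be a characteristic function equal to $1-o(\|y\|^2)$ at the origin, and such a characteristic function is constant. By radial symmetry, $E\cos(\lambda\chi_1)<0$ for some $\lambda>0$.

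Let $\eta\ne0$ be smooth and supported in $[1/4,3/4]^l$. Put
$$\delta(z)=a\eta(z)\cos(\lambda z_1/b),\qquad a=c_1b^s.$$
Take $Z$ uniform and $u=\delta(Z)+N(0,1)$. For small $c_1$, this law belongs to $\mathcal M_\tau(cb^s)$.

Given $Z_1$, the vector $(Z_{1^*}-Z_1)/b$ converges in total variation to $\chi$, uniformly over $Z_1\in[1/4,3/4]^l$. Consequently
$$E(u_1u_{1^*})=a^2\Big\{\tfrac12E\cos(\lambda\chi_1)\int\eta^2+o(1)\Big\}\le-ca^2.$$
As in A-5, the numerator of $T_n$ has variance $O(n)$ and its denominator is $O_p(\sqrt n)$. Since $\sqrt na^2\to\infty$, we have $T_n\to-\infty$ in probability. ∎

## Supplemental Material A: Proofs

### S.A-1 Proof of Lemma 1

We give the test side information that determines $G_K$ but hides the distance within most close pairs.

*The side information.* Call a ball $B_v$ *double* if $n_v=2$. Let $\mathcal F_0$ record:

- the ball, if any, that contains each point;
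- the position of each point that is not in a double ball;
- the direction $(Z_j-Z_i)/\|Z_j-Z_i\|$ of the pair $i<j$ in each double ball.

Call a configuration *compatible* if it has the same record as $\mathbf Z$. A double ball is *exposed* if two compatible configurations that agree outside it have different graphs $G_K$. This is a semialgebraic condition on the record, so it is $\mathcal F_0$-measurable.

Let $\mathcal F$ add to $\mathcal F_0$ the positions of the points in exposed balls. Changing the unexposed pairs one at a time shows that $\mathcal F$ determines $G_K$. Call a ball *visible* if it is exposed or has $n_v\ge3$, and put
$$V=\sum_{v\text{ visible}}n_v^2.$$

*The signs given $\mathcal F$.* The law of $\mathbf Z$ is the same under $P_0$ and $P_1$. Under $P_0$, the signs are independent and fair given $\mathcal F$. Under $P_1$, they are conditionally independent across balls. Signs outside the balls, or alone in a ball, are independent and fair.

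In an unexposed double ball, the pair is distributed as two uniform points conditioned on their direction. Let $\psi_i$ and $\psi_j$ be the values of the bump at these points. The two signs have conditional probabilities
$$\tfrac14\{1+a^2\epsilon_i\epsilon_jE(\psi_i\psi_j\mid\text{direction})\}.$$
By rotation invariance, the conditional expectation does not depend on the direction. It therefore equals $E(\psi_i\psi_j)=0$. Thus the conditional laws under $P_0$ and $P_1$ differ only in visible balls.

In a visible ball the likelihood ratio is $\sum_S\prod_{i\in S}a\epsilon_i\psi_i$, where $S$ runs over the subsets of even size of the points in the ball. Its second moment under $P_0$ is at most
$$\sum_{j\text{ even}}\binom{n_v}ja^{2j}\le\cosh(n_va^2)\le\exp(n_v^2a^4/2).$$
Multiplying over the visible balls proves (i).

The same estimate bounds the total variation distance within one visible ball by $n_va^2$. Couple the signs maximally in each ball. Given $\mathcal F$, the expected number of differing signs is at most $\sum_{v\text{ visible}}n_v\cdot n_va^2=a^2V$. This proves (ii).

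*The size of $V$.* First,
$$EV\le2E\sum_vn_v(n_v-1)\le Cn^2h^l=Cnt^l.$$
The balls with $n_v\ge3$ contribute at most $Cn^3h^{2l}=Cnt^{2l}\le Cnt^{l+1}$. It therefore suffices to show that, for $Z_1$ and $Z_2$ in the same ball,
$$P(\text{that ball is double and exposed}\mid Z_1,Z_2)\le CK^{2-1/l}t.\tag{S.1}$$

Suppose that the compatible configurations $\mathbf z'$ and $\mathbf z''$ expose the ball. Take an observation $i$ whose two lists differ. At the first position where they differ, let $j$ be the entry for $\mathbf z'$ and $k$ the entry for $\mathbf z''$. Then $i$ ranks $j$ and $k$ in opposite orders in the two configurations, so $\{i,j,k\}$ meets $\{1,2\}$.

Write $d_{ij}=\|Z_i-Z_j\|$ and $d=\max(d_{ij},d_{ik})$. Every distance in a compatible configuration is within $4h$ of the corresponding distance in $\mathbf Z$. It follows that $|d_{ij}-d_{ik}|\le8h$, and that at most $K$ other points are closer to $Z_i$ than $d-8h$.

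Let $\mathcal J=\{i,j,k\}\setminus\{1,2\}$, which has $p\in\{1,2\}$ elements. Its points lie within $2d+2h$ of $Z_1$. One of them is also confined to a thin set:

- If $\{j,k\}\ne\{1,2\}$, one of $j,k$ belongs to $\mathcal J$. Given the other points, it lies in a spherical shell of width $16h$ around $Z_i$.
- If $\{j,k\}=\{1,2\}$, let $e$ be the direction of that pair. Its bisectors in $\mathbf z'$ and $\mathbf z''$ are both normal to $e$ and both meet the ball. The point $z'_i=z''_i$ lies between them. Hence $Z_i$ lies in the slab $|(Z_i-Z_1)\cdot e|\le4h$.

Put $r=(K/n)^{1/l}\ge h$. For $(q-1)r\le d<qr$, the admissible positions of the points of $\mathcal J$ have volume at most $C(qr)^{lp-1}h$. Given these positions, (F2) bounds the probability of the condition on the remaining points by $Ce^{-cq}$. Summing over the indices and over $q$ bounds the left side of (S.1) by
$$C\sum_{p=1}^2\sum_{q\ge1}n^p(qr)^{lp-1}h\,e^{-cq}\le CK^2h/r=CK^{2-1/l}t.\qquad∎$$

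### S.A-2 Proof of Lemma 2

*The inner ball.* Let $\eta\le1$, and suppose that some point of $B(z,\eta w)\cap I$ has a list different from that of $z$. Then there are two landmarks, one of them in the list of $z$, whose distances to $z$ differ by at most $2\eta w$. By (F2), the expected number of such pairs is at most
$$C\sum_{q\ge1}n^2(qr)^{2l-1}\eta w\,e^{-cq}\le Ck^2\eta w/r=C\eta.$$

*The volume.* Let $z'\in I$ and $d=\|z'-z\|>0$. We show that
$$P\{z'\in Q(z)\}\le C\exp\{-c\min(d/w,k)\}.\tag{S.2}$$
By convexity of $Q(z)$, it suffices to treat $d\le kw=r/k$. Put $e=(z'-z)/d$.

Choose an orthant $O$ of the unit sphere such that $z+\varrho o\in I$ for all $o\in O$ and $0\le\varrho\le1/2$. Since $l\ge2$, the function $o\mapsto o\cdot e$ is not constant on $O$. By compactness, its oscillation is bounded below uniformly in $e$. There are therefore a constant $c_1>0$ and sets $O_1,O_2\subset O$, each of measure at least $c_1$, such that
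$$(o_2-o_1)\cdot e\ge c_1\qquad\text{for all }o_1\in O_1,\ o_2\in O_2.$$

Choose $c_2>0$ so small that $B(z,2c_2r)$ contains at most $k$ landmarks with probability at least $1-e^{-ck}$. On this event all landmarks in that ball are in the list of $z$. For $y=z+\varrho o$ with $\varrho\in[c_2r,2c_2r]$,
$$\|y-z'\|=\varrho-d\,(o\cdot e)+O(d/k).$$

Place at least $cr/d$ disjoint intervals of length $c_1d/2$ in $[c_2r,2c_2r]$. Call an interval *reversing* if there are:

- a landmark $y_1$ with radius in its inner half and direction in $O_1$;
- a landmark $y_2$ with radius in its outer half and direction in $O_2$.

In that case $z$ ranks $y_1$ before $y_2$, whereas
$$\|y_2-z'\|-\|y_1-z'\|\le c_1d/2-c_1d+O(d/k)<0.$$
On the event above, a reversing interval thus implies $z'\notin Q(z)$.

Replace the number of landmarks by a Poisson number with half as large a mean. The regions in the definition of reversing intervals are disjoint, and each has expected count at least $ckd/r$, where $kd/r\le1$. The intervals are then reversing independently, each with probability at least $c(kd/r)^2$. The probability that none is reversing is at most
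$$\exp(-ck^2d/r)=\exp(-cd/w).$$
Adding landmarks cannot destroy a reversing interval. By Markov's inequality, the Poisson number is at most the actual number with probability at least $1/2$. The same bound therefore holds for the actual sample, up to a factor of two. This proves (S.2).

Integrating (S.2) over $z'$ gives $E|Q(z)|\le Cw^l+Ce^{-ck}\le Cw^l$.

*The outer ball.* Choose $\eta$ so that the inner inclusion fails with probability at most $\varepsilon/2$. The set $B(z,\eta w)\cap I$ contains a ball of radius $c\eta w$. A convex set containing this ball and a point at distance at least $\Lambda w\ge2\eta w$ from $z$ has volume at least $c\eta^{l-1}\Lambda w^l$. By Markov's inequality, $Q(z)$ has such a volume with probability at most $\varepsilon/2$ when $\Lambda$ is large. ∎

### S.A-3 Proof of Lemma 3

We show that the census contains independent binomial noise of order $\sqrt n$ in every direction in which $D$ can point.

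*The directions.* Let $\mathcal T$ be the set of signed depth-$2R$ neighborhoods that occur in finite configurations without distance ties. It is finite by (F1). Flipping the sign of one vertex changes the census by an integer vector $\Delta_\sigma$, which depends only on the neighborhood $\sigma\in\mathcal T$ of that vertex.

Flipping signs one at a time shows that $D$ lies in the lattice generated by the $\Delta_\sigma$. Fix a basis of this lattice, and express each basis vector as an integer combination of the $\Delta_\sigma$. This gives
$$D=\sum_{\sigma\in\mathcal T}d_\sigma\Delta_\sigma,\qquad d_\sigma\in\mathbb Z,\quad|d_\sigma|\le C\|D\|.$$

*Isolated copies.* For each $\sigma$, fix a finite signed configuration, with at least $K+1$ points and no ties, whose root has neighborhood $\sigma$. Scale it into the interior of $B(0,1/10)$. Surround its points by disjoint balls inside $B(0,1/10)$, so small that moving each point within its ball leaves the graph unchanged.

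Assign to each $\sigma$ order $n$ balls $B(x,2b)\subset(0,1/4)^l$, all of them disjoint. Call such a ball *successful* if:

1. the sample points in $B(x,b)$ consist of exactly one point in each of the small balls, after scaling by $b$ and translation by $x$;
2. these points, other than the root, have the prescribed signs;
3. every point of the sphere $\partial B(x,b)$ has at least $K+1$ sample points within distance $b/2$.

The cluster in a successful ball is joined to no other vertex of $G_K$. Indeed, its diameter is at most $b/5$ and all other points are at least $9b/10$ away, so its lists stay inside it. Conversely, by condition 3 a sample point $y$ outside $B(x,b)$ has $K$ other points within distance $\|y-x\|-b/2$. The cluster is at distance at least $\|y-x\|-b/10$ from $y$.

Success can be guaranteed by prescribing finitely many signs and the counts in finitely many disjoint sets with volumes proportional to $1/n$. Its probability is therefore at least $c$. Changing one observation alters the number $m_\sigma$ of successful balls by at most two. By the Efron–Stein inequality, $\min_\sigma m_\sigma\ge cn$ with probability tending to one.

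*Smoothing.* Since $x_\xi=0$ on $(0,1/4)^l$, the two samples have the same signs there. Condition on $\mathbf Z$ and on all signs in both samples except those of the roots of successful balls. These root signs remain independent and fair, and $D$ does not depend on them. For a conditionally fixed vector $N'$,
$$N_0=N'+\sum_\sigma\pi_\sigma\Delta_\sigma,\qquad N_1=N'+\sum_\sigma(\pi_\sigma+d_\sigma)\Delta_\sigma,$$
where the $\pi_\sigma$ are independent binomial $(m_\sigma,1/2)$ variables.

Shifting a binomial $(m,1/2)$ variable by an integer $d$ changes its law by at most $|d|/\sqrt m$ in total variation. The distance in the lemma is thus at most
$$E\min\{1,C\|D\|/\sqrt n\}+o(1)\to0.\qquad∎$$

### S.A-4 Proof of Lemma 4

Put $t=h/b\le1$, $r_0=4\sqrt l$ and $\Lambda_0=7r_0+1$. Let $\phi=\delta f$, extended by zero outside $I$. For $e$ in the unit sphere $\mathbb S$, write $H(e,p)=\{y:y\cdot e\le p\}$. We measure sets of half-spaces by $dH=de\,dp$.

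*Step 1: local moments control $\delta$.* Let $k\ge0$ be a smooth nonzero function supported in the unit ball. For multi-indices $\nu$ with $|\nu|<s$, define
$$k_\nu(y)=k(y)y^\nu,\qquad m_\nu(z)=\int k_\nu(y)\phi(z+hy)\,dy.$$
For $z\in I_n$ and $\|y\|\le1$, (F3) gives $\delta(z+hy)=\sum_\nu a_\nu y^\nu+O(h^s)$, with $a_0=\delta(z)$. Hence
$$(m_\nu(z))_\nu=\Gamma(a_\nu)_\nu+O(h^s),\qquad\Gamma_{\nu\nu'}=\int k(y)y^{\nu+\nu'}f(z+hy)\,dy.$$
Since $f\ge1/M$, the smallest eigenvalue of $\Gamma$ is at least $c$. Therefore
$$\delta(z)^2\le C\sum_\nu m_\nu(z)^2+Ch^{2s}.\tag{S.3}$$

*Step 2: half-space integrals control local moments.* Let $\varphi$ be bounded and supported in $B(0,r_0)$. Put
$$F_e(p)=\int_{H(e,p)}\varphi,\qquad\varphi_{\nu,t}(y)=\int k_\nu(y')\varphi(y+ty')\,dy'.$$
We claim that
$$\int\varphi_{\nu,t}^2\le Ct^{-(l+1)}\int_{\mathbb S}\int_0^{2r_0}F_e(p)^2\,dp\,de.\tag{S.4}$$

Let $\mu=\int\varphi$. Fix a smooth function $\Psi$ that equals zero below $-r_0$ and one above $r_0$. Then $R_e=F_e-\mu\Psi$ is supported in $[-r_0,r_0]$. We have $F_e(p)=\mu$ for $p\ge r_0$, and $F_e(-p)=\mu-F_{-e}(p)$ for all $p$. Hence $\mu^2+\int_{\mathbb S}\|R_e\|_2^2\,de$ is at most a constant times the double integral in (S.4).

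Taking Fourier transforms,
$$\hat\varphi(\lambda e)=\int\exp(-\mathrm i\lambda p)\,dF_e(p)=\mathrm i\lambda\hat R_e(\lambda)+\mu\widehat{\Psi'}(\lambda).$$
Since $k_\nu$ is smooth with compact support, $|\hat k_\nu(t\lambda e)|^2\le C\min\{1,(t\lambda)^{-(l+1)}\}$. Plancherel's theorem in polar coordinates gives
$$\int\varphi_{\nu,t}^2\le C\int_{\mathbb S}\int_0^\infty\Big\{t^{-(l+1)}|\hat R_e(\lambda)|^2+\mu^2\lambda^{l-1}|\widehat{\Psi'}(\lambda)|^2\Big\}\,d\lambda\,de.$$
The one-dimensional Plancherel theorem now proves (S.4).

*Step 3: Voronoi cells realize the half-space integrals.* Let $B(x,7r_0b)\subset I$. Let $W_x$ be the part of $W$ that comes from the cells of the sample points in this ball. Use the coordinates $y=(z-x)/b$, and put $\phi_x(y)=\phi(x+by)$.

Let $H_1,\dots,H_{2l}$ range over small fixed neighborhoods of the $2l$ half-spaces that define $[-3,3]^l$. Choose the neighborhoods so that $T=\bigcap_{j=1}^{2l}H_j$ always satisfies $B(0,2)\subset T\subset B(0,r_0)$. Let $H_0=H(e,p)$ with $0\le p\le2r_0$, and let $y_*\in B(-e,1/2)$. The point $y_*$ lies in every $H_j$, $0\le j\le2l$, at distance at least $1/2$ from its boundary.

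Let $y_j$ be the reflection of $y_*$ in $\partial H_j$. All these points lie in $B(0,6r_0)$. If $y_*,y_0,\dots,y_{2l}$ are the only sample points in $B(0,7r_0)$, then the Voronoi cell of $y_*$ is exactly $T\cap H_0$. Indeed, $H_j$ is the set of points at least as close to $y_*$ as to $y_j$, and each point of $T$ is closer to $y_*$ than to any point outside $B(0,7r_0)$.

The map $(y_*,H_0,\dots,H_{2l})\mapsto(y_*,y_0,\dots,y_{2l})$ is injective. For fixed $y_*$, polar coordinates give
$$dy_j=2^l\operatorname{dist}(y_*,\partial H_j)^{l-1}\,dH_j\ge2\,dH_j.$$
By Assumption 1, the ball contains exactly $2l+2$ sample points with probability at least $c$. Given this event, their joint density in the new coordinates is at least $c$. Since all terms of $W_x$ are nonnegative,
$$EW_x\ge cb^{2l}\int\Big\{\int_{\mathbb S}\int_0^{2r_0}\Big(\int_{T\cap H(e,p)}\phi_x\Big)^2dp\,de\Big\}\,dH_1\cdots dH_{2l}.$$

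Apply (S.4) to $\varphi=\mathbb 1_T\phi_x$. Because $B(0,2)\subset T$ and $t\le1$, we have $\varphi_{\nu,t}(y)=m_\nu(x+by)$ for $\|y\|\le1$. Hence
$$EW_x\ge cb^lt^{l+1}\int_{B(x,b)}m_\nu^2.$$

Finally, integrate over $x\in[7r_0b,1-7r_0b]^l$. On the left, $\int W_x\,dx\le Cb^lW$. On the right, each $z\in I_n$ is counted for a set of $x$ of volume $|B(0,b)|$. Since $b^l=1/n$,
$$nEW\ge ct^{l+1}\int_{I_n}m_\nu^2.$$
Summing over $\nu$ and using (S.3) proves the lemma. ∎
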